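\documentclass[acmsmall,nonacm,10pt]{acmart}
\usepackage{amsmath,amsthm,bm,enumitem}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\f}{\bm{f}}
\newcommand{\g}{\bm{g}}
\newcommand{\dl}{\bm{\delta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\head}[1]{\vspace{1mm}\noindent{\bf #1}}

\begin{document}

\title{Online Gradient-Based Caching Scales Down on Every Trace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Large caches are often studied in miniature: one samples a fraction of the items, keeps only their requests, and shrinks the cache by the same fraction. Worst-case guarantees for this practice are known for policies such as LRU and LFU, and they require a change of the cache size. The Online Gradient-Based policy (OGB) of Carra and Neglia is not covered by them. Its items interact through a running offset, and errors in this offset could build up along the trace.

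We prove that they do not. Any sequence of offsets that keeps the total cached mass within $\Delta$ of the capacity reproduces the state of OGB on $N$ items within $\Delta(2+\ln N)$ in $\ell_1$, at all times, and the logarithm is necessary. A second comparison theorem bounds the difference on the requested items. It follows that, on every trace, a miniature of capacity $c$ and the full cache give the same outcome on all but an $\tilde{\bigO}(1/\sqrt c)$ fraction of the sampled requests. This rate is optimal up to logarithmic factors, and the corresponding statement for LRU is false. The same theorems show that OGB can be sharded, has no performance cliffs, and admits a characteristic-time approximation.
\end{abstract}

\maketitle

\section{Introduction}

No-regret caching policies perform asymptotically at least as well as the best static allocation, whatever the requests are~\cite{paschos,sisalem}. Carra and Neglia~\cite{cn} gave an implementation of the gradient-based policy, called OGB, with logarithmic amortized cost per request. It rests on one observation: the projection step subtracts a common \emph{offset} from all the caching probabilities. Their motivation was experimental. Earlier no-regret policies had been tested on synthetic or subsampled traces, and logarithmic cost made full-scale tests possible.

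This raises a question that, as far as we know, has not been studied. \emph{Can OGB behave differently on a subsampled trace and on the full one?} We consider subsampling by item, as in miniature simulations~\cite{shards,mini}. The question also concerns deployed systems, because each server of a hash-partitioned cache sees such a sample.

\head{Limitation of the prior work.}
Regret bounds do not answer the question. They bound the number of hits from below only, and OGB can exceed the static optimum, as it does on the Twitter trace in~\cite{cn}. The evidence for miniature simulations of general policies is empirical~\cite{mini}. The closest worst-case result we know is by Bender \emph{et al.}~\cite{bender}. It covers a class of deterministic policies that includes LRU and LFU, and it compares a partitioned cache with a \emph{smaller} unpartitioned one. For LRU this change of size cannot be avoided. Finally, the usual energy estimate for projected gradient methods deteriorates with the length of the trace. Section~\ref{sub:motivation} illustrates the last two points.

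\head{Contributions.}
We show that OGB scales down on every trace, with no change of size beyond the proportional one. In detail:
\begin{itemize}[topsep=0pt,noitemsep,leftmargin=*]
\item We prove that offsets which give about the right total mass give about the right state. The loss is logarithmic in the number of items, does not depend on time, and is tight up to a constant factor (Theorem~\ref{thm:state}).
\item We prove that the requests cannot concentrate on the items where the two states differ (Theorem~\ref{thm:hits}).
\item We deduce that a miniature of capacity $c$ predicts individual outcomes, and the miss ratio, with error $\tilde{\bigO}(1/\sqrt c)$. The exponent is optimal. For the miss ratio we also obtain a bound that depends on $c$ alone (Theorem~\ref{thm:main}).
\item We derive guarantees for sharded caches, for the miss ratio curve, and for a model in which the items are decoupled (Sec.~\ref{sec:applications}).
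\end{itemize}

\head{Roadmap.}
Section~\ref{sec:background} recalls OGB and defines the miniature. Section~\ref{sec:overview} states the results. Sections~\ref{sec:state} and~\ref{sec:hits} prove the two comparison theorems, and Sec.~\ref{sec:applications} applies them. Related work and open questions are in Secs.~\ref{sec:related} and~\ref{sec:conclusion}. The sampling arguments and the lower bounds are in the appendices.

\section{Background and motivation}
\label{sec:background}

\subsection{The policy and its miniature}

There are $N$ items, a capacity $0<C<N$, a learning rate $\eta\in(0,1]$, and a trace $j_1,\dots,j_T$. Let $\clip$ truncate each component of a vector to $[0,1]$, and let $\bm r_t$ be the indicator vector of item $j_t$. OGB starts from $\f_0=(C/N)\bm 1$ and projects $\f_{t-1}+\eta\bm r_t$ onto $\{\f\in[0,1]^N:\sum_i f_i=C\}$. Explicitly,
\begin{equation}
\f_t=\clip(\f_{t-1}+\eta\bm r_t-\rho_t\bm 1),
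\label{eq:ogb}
\end{equation}
where the offset $\rho_t$ is the least nonnegative number for which the components sum to $C$. The number $\nu_t$ of positive components of $\f_t$ is at least $C$. Summing~\eqref{eq:ogb} over these components gives $C\le C+\eta-\rho_t\nu_t$, so
\begin{equation}
\rho_t\nu_t\le\eta,\qquad \rho_t\le\eta/C .
\label{eq:offset}
\end{equation}

Each item has a permanent random number $p_i$, uniform in $[0,1]$, and is cached when $p_i\le f_{t,i}$. The cache is refreshed after every request, which is the case $B=1$ of~\cite{cn}. The miss ratio, averaged over the $p_i$, is
\[
m=\frac1T\sum_{t=1}^T(1-f_{t-1,j_t}).
\]
With $\eta=\sqrt{C(1-C/N)/T}$, the number of misses $mT$ exceeds that of the best static allocation by at most $\sqrt{C(1-C/N)T}$~\cite{cn}.

\head{The miniature.}
Fix the trace and draw a uniformly random set $S$ of $n$ items. Put $\alpha=n/N$ and $c=\alpha C$. The \emph{miniature} is OGB with catalog $S$, capacity $c$, and the same $\eta$. It ignores the requests outside $S$. Keeping $\eta$ is natural, since the value above does not change when $N$, $C$ and $T$ are all multiplied by $\alpha$. With $\f^S_t$ the state of the miniature, define
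\[
\hat m=\frac1{\alpha T}\sum_{t:\,j_t\in S}\bigl(1-f^S_{t-1,j_t}\bigr),
\qquad
D_S=\frac1{\alpha T}\sum_{t:\,j_t\in S}\bigl|f^S_{t-1,j_t}-f_{t-1,j_t}\bigr| .
\]
As in~\cite{mini}, we normalize by the expected number of sampled requests. If the two caches use the same $p_i$, each term of the second sum is the probability that the request hits in one cache and misses in the other.

\subsection{Motivation}
\label{sub:motivation}

\head{Adversarial trace.}
Let $N=2C$ and $\alpha\le1/2$, and request $C+1$ items cyclically. LRU misses every request. For large $c$, the sample contains at most $c$ of these items with probability close to $1/2$, and then a miniature LRU has only cold misses. Its error is close to $1$, however large $c$ is. The same holds for FIFO.

\head{Open issues.}
For OGB, the full state $\f_t$ does not depend on $S$, so its mass on $S$ is $c\pm\tilde{\bigO}(\sqrt c)$. Its restriction to $S$ thus follows the rule of the miniature, with different offsets and with a capacity that fluctuates slightly. Two obstacles remain.

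First, the fluctuations never stop. If their size is $\Delta$, the standard energy estimate bounds the squared Euclidean distance between the two states by $\bigO(\Delta\eta T/C)$. This diverges with $T$, even for the learning rate above. Second, close states need not give close hit ratios, since the trace could keep requesting the few items on which the states differ. This is what happens to LRU on the cyclic trace.

\section{Solution overview}
\label{sec:overview}

All the constants hidden in $\bigO(\cdot)$ are absolute, and $\tilde{\bigO}(\cdot)$ also hides powers of $\log n$ and $\log T$. We write $L=2+\ln n$. Our main result is proved in Appendix~\ref{app:main}.

\begin{theorem}
\label{thm:main}
Let $c\ge16$ and $C/T\le\eta\le1$. For every trace, the following hold over the choice of $S$.
\begin{enumerate}[label=(\roman*),topsep=0pt]
\item Let $\gamma\in(0,1)$ and $\lambda=\ln(2T/\gamma)$. With probability at least $1-\gamma$,
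\[
\sum_{i\in S}|f^S_{t,i}-f_{t,i}|\le L\bigl(\sqrt{2c\lambda}+\lambda\bigr)\quad\text{for all }t\le T.
\]
\item Both $\E D_S$ and $\E|\hat m-m|$ are $\bigO\bigl(L^3\sqrt{(\log T)/c}\,\bigr)$.
\item $\E|\hat m-m|\le16\,c^{-1/4}$.
\end{enumerate}
\end{theorem}

The learning rate of~\cite{cn} meets the hypothesis as soon as $T\ge C/(1-C/N)$. Part~(ii) is optimal up to its logarithmic factors: on some traces $\E\hat m-m\ge1/(28\sqrt c)$ (Appendix~\ref{app:lower}). Part~(iii) shows that a fixed capacity $c$ gives a fixed accuracy for all catalogs and all trace lengths.

The proof has two deterministic building blocks, one for each obstacle. Given \emph{inputs} $\bm u_1,\dots,\bm u_T\in\mathbb R^n$, a \emph{pair} consists of two sequences in $[0,1]^n$,
\[
\f_t=\clip(\f_{t-1}+\bm u_t-\rho_t\bm 1),\qquad
\g_t=\clip(\g_{t-1}+\bm u_t-\sigma_t\bm 1),
\]
with arbitrary real offsets $\rho_t,\sigma_t$, such that $\g_0-\f_0$ is a multiple of $\bm 1$. Let $\dl_t=\g_t-\f_t$. The pair is \emph{$\Delta$-balanced} if $|\sum_i\delta_{t,i}|\le\Delta$ for $0\le t\le T$.

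\begin{theorem}
\label{thm:state}
In a $\Delta$-balanced pair, for every $t$ and every nonempty set $U$ of items,
\[
\sum_{i\in U}|\delta_{t,i}|\le\Delta\,(2+\ln|U|).
\]
In particular, $\|\dl_t\|_1\le\Delta L$.
\end{theorem}

Appendix~\ref{app:lower} gives a pair with $\|\dl_T\|_1\ge\Delta(\ln n-3)/2$, in which $\f$ follows~\eqref{eq:ogb}.

A \emph{caching pair} is a pair with nonnegative offsets in which each step is either a \emph{request}, with $\bm u_t=\eta\bm r_t$, or idle, with $\bm u_t=\bm 0$. We let $R$ be the number of requests, and put $\pi_t=\rho_t+\sigma_t$ and $P=\sum_t\pi_t$.

\begin{theorem}
\label{thm:hits}
Consider a $\Delta$-balanced caching pair with $\Delta\ge1$. Suppose that $\sum_if_{t,i}=c\ge16$ and $\rho_t,\sigma_t\le\eta/c$ for all $t$. Then
\[
\sum_{\text{requests }t}|\delta_{t-1,j_t}|=\bigO\Bigl(\Delta L^3\Bigl(\frac Rc+\frac{P+1}\eta\Bigr)\Bigr).
\]
\end{theorem}

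In our applications $(P+1)/\eta$ is at most of order $R/c$, on average. A relative error $\Delta/c$ in the total mass then changes the outcome of an $\bigO(L^3\Delta/c)$ fraction of the requests.

\section{Comparing the Probabilities}
\label{sec:state}

\subsection{Main idea}

Let $q_t=\rho_t-\sigma_t$. Since clipping is monotone and $1$-Lipschitz,
\begin{equation}
\delta_{t,i}=\theta_{t,i}\,(\delta_{t-1,i}+q_t)\qquad\text{for some }\theta_{t,i}\in[0,1].
\label{eq:shrink}
\end{equation}
Each step shifts all the differences together, and then moves each of them toward zero. We track the gap between the largest and the smallest differences. The shift does not affect it. Shrinking can widen it only if the top group reaches down to zero, or the bottom group up to zero. In that case one group contains all the differences of one sign, and the balance condition limits the increase.

\subsection{The proof}

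\begin{proof}[Proof of Theorem~\ref{thm:state}]
Add $n$ dummy items with $\theta_{t,i}=0$ and $\delta_{t,i}=0$, and set $\dl_{-1}=\bm 0$. Then~\eqref{eq:shrink} also holds at $t=0$, for a suitable $q_0$. Write $x(\cA)=\sum_{i\in\cA}x_i$. For disjoint sets $\cA,\cB$ of sizes $a,b$, with $k=a+b\ge1$, define
\[
V(\cA,\cB;\bm x)=\frac{b\,x(\cA)-a\,x(\cB)}{k}=x(\cA)-\frac ak\,x(\cA\cup\cB).
\]
This quantity is unchanged when a multiple of $\bm 1$ is added to $\bm x$. With $\omega_a=\sum_{l=1}^a1/(4l-2)$, we claim that
\begin{equation}
V(\cA,\cB;\dl_t)\le\Delta(\omega_a+\omega_b).
\label{eq:invariant}
\end{equation}
We use induction on $t$ and, for fixed $t$, on $k$. If $t=-1$ or $ab=0$, then $V=0$. Otherwise it suffices to consider the case in which $\cA$ holds the $a$ largest components of $\dl_t$ and $\cB$ the $b$ smallest.

Suppose first that $\dl_t$ is positive on $\cA$ and negative on $\cB$. By~\eqref{eq:shrink},
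\[
V(\cA,\cB;\dl_t)\le V(\cA,\cB;\dl_{t-1}+q_t\bm 1)=V(\cA,\cB;\dl_{t-1}),
\]
and the induction on $t$ applies.

Suppose next that the smallest component in $\cA$, with index $i$, is nonpositive. Put $\cA'=\cA\setminus\{i\}$. All the components outside $\cA'$ are nonpositive, so $s:=\delta_t(\cA'\cup\cB)\ge\sum_j\delta_{t,j}\ge-\Delta$. Raising $\delta_{t,i}$ to zero does not decrease $V$. Hence
\[
V(\cA,\cB;\dl_t)\le\delta_t(\cA')-\frac aks
=V(\cA',\cB;\dl_t)-\frac{b\,s}{k(k-1)}
\le V(\cA',\cB;\dl_t)+\frac{\Delta}{4a-2}.
\]
The last step uses $k(k-1)-b(4a-2)=(a-b)(a-b-1)\ge0$. The induction on $k$ gives~\eqref{eq:invariant}. The remaining case, in which $\cB$ has a nonnegative component, is symmetric, because $V(\cA,\cB;\bm x)=V(\cB,\cA;-\bm x)$.

Now let $|U|=k$. Split $U$ into its positive and its nonpositive components, and pad both parts to size $k$ with dummy items. Then~\eqref{eq:invariant} reads $\frac12\sum_{i\in U}|\delta_{t,i}|\le2\Delta\omega_k$. Finally $4\omega_k\le2+\ln k$, since $\frac2{2l-1}\le\ln\frac l{l-1}$ for $l\ge2$.
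\end{proof}

\section{Comparing the Hits}
\label{sec:hits}

We assume the hypotheses of Theorem~\ref{thm:hits} throughout this section. They give $|q_t|\le\pi_t\le\eta/8$.

\head{Our approach.}
A request raises the probability of an item, and the offsets bring it down. Consider an item that leaves one end of $[0,1]$ and returns to the same end. Its requests can be charged to the offsets it paid in the meantime. All items pay the same offsets, so an $\ell_1$ bound controls the total charge. Items that climb from $0$ to $1$ escape this argument, and for them we use the capacity constraint. When many items have just climbed, or are about to, the number of items near $1$ is far from $c$. The other items must make up the difference, and we show that this keeps the two offset sequences close.

\subsection{Preliminaries}

An interval $J=[s,s']$ has \emph{times} $s,\dots,s'$ and \emph{steps} $s+1,\dots,s'$. A sum over $t\in J$ runs over the steps. Put $\pi(J)=\sum_{t\in J}\pi_t$, and call $J$ \emph{short} if $\pi(J)\le1/4$. Let $Q_t=q_1+\dots+q_t$, with $Q_0=0$. Let $\osc(J)$ be the maximum minus the minimum of $Q$ over the times of $J$, so that $\osc(J)\le\pi(J)$.

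An item is \emph{clipped below} at step $t$ if its argument of $\clip$ is negative in $\f$ or in $\g$. It is \emph{clipped above} if that argument exceeds $1$ in $\f$ or in $\g$. Only the requested item can be clipped above. The quantity $e_{t,i}=\delta_{t-1,i}+q_t-\delta_{t,i}$ is zero unless $i$ is clipped. We need three elementary facts.

\head{Drift.}
By~\eqref{eq:shrink}, the point $x_{t,i}=Q_t-\delta_{t,i}$ lies between $x_{t-1,i}$ and $Q_t$. Hence, at every time $t$ of $J=[s,s']$,
\begin{equation}
|\delta_{t,i}|\le|\delta_{s,i}|+\osc(J).
\label{eq:drift}
\end{equation}

\head{Variation.}
A component of $\f$ or $\g$ falls by at most $\pi_t$ at step $t$. Its total variation on $J$ is therefore at most $2\pi(J)$ plus its net increase. On a short interval this is at most $3/2$.

\head{Energy.}
If $y$ lies between $0$ and $x+q$, then
\[
(|x|+|y|)\,|y-x|\le x^2-y^2+2|q|(|x|+|y|).
\]
Indeed, either $y$ lies between $0$ and $x$, and the left side equals $x^2-y^2$, or else $|y-x|\le|q|$. We sum this inequality over the items and the steps of a short interval $J$, and use $\|\dl_t\|_2^2\le\|\dl_t\|_1\le\Delta L$. This gives the first bound below, which implies the second:
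\begin{equation}
\sum_{t\in J}\sum_i(|\delta_{t-1,i}|+|\delta_{t,i}|)\,|\delta_{t,i}-\delta_{t-1,i}|\le2\Delta L,
\qquad
\sum_{t\in J}\sum_i|\delta_{t,i}|\,|e_{t,i}|\le3\Delta L .
\label{eq:energy}
\end{equation}

The main quantity to bound, for a set $U$ of items, is
\[
Z(J,U)=\sum_{t\in J}\sum_{i\in U}|\delta_{t-1,i}|\,|f_{t,i}-f_{t-1,i}| .
\]

\subsection{Items clipped on one side}

For each item $i$, cut the times $0,\dots,T$ between $t-1$ and $t$ whenever $i$ is clipped at step $t$. The pieces are the \emph{runs} of $i$. Let $\mu_{t,i}$ be the maximum of $|\delta_{\tau,i}|$ over the run that contains $t$.

\begin{lemma}
\label{lem:max}
For every $t$, $\sum_i\mu_{t,i}\le5\Delta L^2$.
\end{lemma}

\begin{proof}
Let $[a_i,b_i]$ be the run of $i$ that contains $t$. On this run $\delta_{\tau,i}-Q_\tau$ is constant, so
\[
\mu_{t,i}\le|\delta_{t,i}|+\osc([a_i,t])+\osc([t,b_i]).
\]
Number the items so that $a_1\le a_2\le\cdots$. Items $1,\dots,k$ are not clipped during $[a_k,t]$. For any two times $\tau,\tau'$ of this interval, we thus have $k|Q_\tau-Q_{\tau'}|\le\|\dl_\tau\|_1+\|\dl_{\tau'}\|_1\le2\Delta L$. Hence $\sum_k\osc([a_k,t])\le2\Delta L\sum_{k\le n}1/k\le2\Delta L^2$. The intervals $[t,b_i]$ are treated in the same way.
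\end{proof}

\begin{lemma}
\label{lem:oneside}
If $J$ is short and no item of $U$ is clipped both above and below during $J$, then $Z(J,U)\le14\Delta L^2$.
\end{lemma}

\begin{proof}
Let $J=[s,s']$ and $v_{t,i}=\min\{|f_{t,i}-f_{t-1,i}|,|g_{t,i}-g_{t-1,i}|\}$. We have $|f_{t,i}-f_{t-1,i}|\le v_{t,i}+|\delta_{t,i}-\delta_{t-1,i}|$. By~\eqref{eq:energy},
\[
Z(J,U)\le2\Delta L+\sum_{i\in U}\sum_{t\in J}\mu_{t-1,i}\,v_{t,i}.
\]
Fix $i\in U$, and group the steps $t$ of $J$ according to the run that contains $t-1$. Each group is an interval $I$ on which $\mu_{t-1,i}$ is constant. Every group but the last ends with a step at which $i$ is clipped.

If $i$ is never clipped above in $J$, every group but the last ends with $f_i$ or $g_i$ equal to $0$. If $i$ is never clipped below, every group but the first starts with $f_i$ or $g_i$ equal to $1$. In both cases that component has no net increase on $I$, so $\sum_{t\in I}v_{t,i}\le2\pi(I)$. For the one remaining group the bound is $2\pi(I)+1$. Therefore
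\[
\sum_{t\in J}\mu_{t-1,i}\,v_{t,i}\le2\sum_{t\in J}\pi_t\,\mu_{t-1,i}+\mu_{s,i}+\mu_{s'-1,i}.
\]
By Lemma~\ref{lem:max}, the sum over $i$ is at most $\frac52\cdot5\Delta L^2$. The claim follows because $L\ge2$.
\end{proof}

\subsection{Items that cross}

\begin{lemma}
\label{lem:capacity}
Let $J$ be short. Partition the items into $\cN_0$, $\cN_1$ and $\cX$, so that during $J$ no item of $\cN_0$ is clipped above and no item of $\cN_1$ is clipped below. Let $w=\bigl|c-|\cN_1|\bigr|$. If $|\cX|\le w/4$, then $w\osc(J)\le46\Delta L^2$.
\end{lemma}

\begin{proof}
Passing to a subinterval, we may assume that $J=[s,s']$ and $|Q_{s'}-Q_s|=\osc(J)$. Let $h_{t,i}=f_{t,i}$ on $\cN_0$ and $h_{t,i}=f_{t,i}-1$ on $\cN_1$. Let $F_t=\sum_{i\in\cX}f_{t,i}$. The capacity constraint reads $c-|\cN_1|=\sum_{i\notin\cX}h_{t,i}+F_t$. Multiplying by $q_t$ and summing, we obtain
\begin{equation}
w\osc(J)\le\Bigl|\sum_{t\in J}\sum_{i\notin\cX}q_th_{t,i}\Bigr|+\Bigl|\sum_{t\in J}q_tF_t\Bigr|.
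\label{eq:split}
\end{equation}
For $i\notin\cX$, write $q_t=\delta_{t,i}-\delta_{t-1,i}+e_{t,i}$ and sum by parts:
\[
\sum_{t\in J}q_th_{t,i}=h_{s',i}\delta_{s',i}-h_{s,i}\delta_{s,i}-\sum_{t\in J}\delta_{t-1,i}(f_{t,i}-f_{t-1,i})+\sum_{t\in J}h_{t,i}e_{t,i}.
\]
If $e_{t,i}\ne0$, one of $f_{t,i}$ and $g_{t,i}$ equals $0$ (for $i\in\cN_0$) or $1$ (for $i\in\cN_1$). In that case $|h_{t,i}|\le|\delta_{t,i}|$. By Theorem~\ref{thm:state}, Lemma~\ref{lem:oneside} and~\eqref{eq:energy}, the first term of~\eqref{eq:split} is thus at most $2\Delta L+14\Delta L^2+3\Delta L\le17\Delta L^2$. For the second term,
\[
\sum_{t\in J}q_tF_t=(Q_{s'}-Q_s)F_{s'}-\sum_{t\in J}(Q_{t-1}-Q_s)(F_t-F_{t-1}).
\]
By the variation bound, its absolute value is at most $\frac52|\cX|\osc(J)\le\frac58w\osc(J)$. Hence $\frac38w\osc(J)\le17\Delta L^2$.
\end{proof}

\begin{lemma}
\label{lem:all}
If $J$ is short, then $Z(J,\{1,\dots,n\})=\bigO(\Delta L^3)$.
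\end{lemma}

\begin{proof}
Let $J=[s,s']$. Call item $i$ \emph{regular} if $|\delta_{s,i}|<1/4$. At most $4\Delta L$ items are irregular. By~\eqref{eq:drift}, a regular item has $|\delta_{t,i}|<1/2$ throughout $J$. Just after it is clipped above, both its probabilities exceed $1/2$, so it is not clipped below later in $J$. Let $\cH_t$ be the set of regular items clipped above at one of the steps $s+1,\dots,t$. This set gains at most one item per step.

We cut $J$ into consecutive pieces. For a piece that starts at time $r$, put $w=\bigl|c-|\cH_r|\bigr|$ and $k=\max\{1,\lfloor w/8\rfloor\}$. The piece ends at the first time $r'$ with $|\cH_{r'}|=|\cH_r|+k$, or at $r'=s'$ if there is no such time.

There are $\bigO(L)$ pieces. Indeed, at most $16$ of them have $w<8$. Any other piece, except possibly the last, has $|\cH_{r'}|-|\cH_r|\in[w/16,w/8]$. It multiplies $w$ by at most $15/16$ if $|\cH_r|<c$, and by at least $17/16$ if $|\cH_r|>c$. Moreover $w\le n$ always.

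Consider a piece $I=[r,r']$. Let $\cN_1=\cH_r$, let $\cX$ consist of $\cH_{r'}\setminus\cH_r$ and the irregular items, and let $\cN_0$ be the rest. Lemma~\ref{lem:oneside} gives $Z(I,\cN_0\cup\cN_1)\le14\Delta L^2$. By~\eqref{eq:drift} and the variation bound,
\[
Z(I,\cX)\le\tfrac32\bigl(\Delta L+|\cX|\osc(I)\bigr).
\]
If $k\le4\Delta L$, then $|\cX|\le8\Delta L$ and $|\cX|\osc(I)\le2\Delta L$. Otherwise $k>1$ and $|\cX|\le2k\le w/4$, so Lemma~\ref{lem:capacity} gives $|\cX|\osc(I)=\bigO(\Delta L^2)$. Each piece therefore contributes $\bigO(\Delta L^2)$.
\end{proof}

\subsection{From probabilities to requests}

\begin{proof}[Proof of Theorem~\ref{thm:hits}]
Since $\pi_t\le1/8$, we can cut $[0,T]$ into at most $8P+1$ short intervals. Call a request for $j$ at step $t$ \emph{saturating} if $f_{t,j}=g_{t,j}=1$.

At a non-saturating request, one of the two probabilities of $j$ rises by at least $\eta-\pi_t\ge\eta/2$. Thus
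\[
|\delta_{t-1,j}|\le\frac2\eta\,|\delta_{t-1,j}|\,\bigl(|f_{t,j}-f_{t-1,j}|+|\delta_{t,j}-\delta_{t-1,j}|\bigr).
\]
By Lemma~\ref{lem:all} and~\eqref{eq:energy}, these requests contribute $\bigO(\Delta L^3(P+1)/\eta)$ in total.

For the saturating requests, we refine the intervals into $\bigO(R/c+P+1)$ pieces with at most $c/4$ requests each. In a piece $I=[r,r']$, apply Lemma~\ref{lem:capacity} with $\cN_1=\emptyset$ and with $\cX$ the set of requested items. It gives $\osc(I)\le46\Delta L^2/c$. By~\eqref{eq:drift}, the first saturating request for $j$ in $I$ contributes at most $|\delta_{r,j}|+\osc(I)$. A saturating request leaves $\delta_{t,j}=0$, so each later one for $j$ contributes at most $\osc(I)$. The piece contributes at most $\Delta L+\frac c4\osc(I)=\bigO(\Delta L^2)$. Since $\eta\le1$, the theorem follows.
\end{proof}

\section{Applications}
\label{sec:applications}

In this section $C\ge16$ and $C/T\le\eta\le1$.

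\subsection{Sharded caches}

Partition the catalog uniformly at random into $1/\alpha$ shards of $n$ items. Let each shard run its own OGB with capacity $c=\alpha C\ge16$, and give each item the same $p_i$ as in the unpartitioned cache.

\begin{corollary}
On every trace, the expected fraction of requests whose outcome is changed by sharding is $\bigO(L^3\sqrt{(\log T)/c})$. The expected absolute change of the miss ratio is also at most $16c^{-1/4}$.
\end{corollary}

\begin{proof}
Each shard is a uniform sample. Given the partition, the expected fraction of changed outcomes is the average of $D_S$ over the shards. The sharded miss ratio is the average of $\hat m$. Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{The miss ratio curve}

Fix the trace and $\eta$, and let $m(C)$ be the miss ratio at capacity $C$. On the cyclic trace, one extra slot takes the miss ratio of LRU from $1$ to almost $0$. OGB has no such cliffs on any trace.

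\begin{corollary}
Let $C+1\le C'<N$. With common numbers $p_i$, the cache of capacity $C'$ always contains the cache of capacity $C$. Moreover,
\[
0\le m(C)-m(C')=\bigO\Bigl(\frac{C'-C}{C}\log^3N\Bigr).
\]
\end{corollary}

\begin{proof}
Let $\f$ and $\g$ be the states at capacities $C$ and $C'$, so that $\dl_0\ge\bm 0$. Suppose $\dl_{t-1}\ge\bm 0$. If $q_t<0$, then by~\eqref{eq:shrink} no component of $\dl$ increases, and the positive ones decrease. This is impossible, because their sum stays equal to $C'-C>0$. Hence $q_t\ge0$ and $\dl_t\ge\bm 0$. For the upper bound, apply Theorem~\ref{thm:hits} with $n=N$, $c=C$, $\Delta=C'-C$, $R=T$ and $P\le2\eta T/C$.
\end{proof}

\subsection{Decoupling the items}

Suppose that the requests are independent, with distributions that may change over time. Define $\g_0=\f_0$ and $\g_t=\clip(\g_{t-1}+\eta\bm r_t-\sigma_t\bm 1)$, where $\sigma_t$ is the least nonnegative \emph{deterministic} number with $\E\sum_ig_{t,i}=C$. Each $g_{t,i}$ is then a one-dimensional Markov chain, driven by the requests for item $i$ alone. The offsets $\sigma_t$ play the role that the characteristic time plays for LRU~\cite{fagin,che}.

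\begin{corollary}
The decoupled model satisfies
\[
\frac1T\sum_{t=1}^T\E|g_{t-1,j_t}-f_{t-1,j_t}|=\bigO\Bigl(\log^3N\sqrt{\frac{\log T}{C}}\Bigr).
\]
\end{corollary}

\begin{proof}
The argument for~\eqref{eq:offset}, taken in expectation, gives $\sigma_t\le\eta/C$. The indicators $r_{s,i}$ are negatively associated. For fixed $t$, so are the $g_{t,i}$, being nondecreasing functions of disjoint sets of indicators~\cite{dr}. Let $\lambda=\ln(2T^2)$ and $\Delta=\sqrt{2C\lambda}+\lambda$. By Bernstein's inequality, stated as~\eqref{eq:bernstein} below, the pair is $\Delta$-balanced except with probability $1/T\le1/C$. If $\lambda\le C$, Theorem~\ref{thm:hits} gives the claim. Otherwise the claim is trivial.
\end{proof}

\section{Related work}
\label{sec:related}

Gradient-based caching was introduced by Paschos \emph{et al.}~\cite{paschos} and extended by Si Salem \emph{et al.}~\cite{sisalem}. The policy studied here, with its running offset and permanent random numbers, is that of Carra and Neglia~\cite{cn}. Ben Mazziane \emph{et al.}~\cite{nfpl} later reached optimal regret in constant amortized time with a perturbed-leader policy. These works bound regret and running time. They do not relate the behavior of a policy at different scales.

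Waldspurger \emph{et al.} developed item sampling for LRU~\cite{shards} and tested it on other policies~\cite{mini}. Bender \emph{et al.}~\cite{bender} treat the policies they call stable, which include LRU and LFU but not FIFO. They show that, with high probability, hash-partitioning into sets of size $c$ adds essentially no misses, provided that the capacity is enlarged by a factor $1+\tilde{\bigO}(1/\sqrt c)$. Our starting point is also theirs: the content of the full cache is independent of the hash, so it splits evenly. Their conclusion is one-sided and needs the extra capacity. Ours has an additive error, but it is two-sided and holds at equal capacity.

The inclusion property is due to Mattson \emph{et al.}~\cite{mattson}. Talus~\cite{talus} removes performance cliffs by partitioning the cache according to a measured miss ratio curve. OGB needs no such mechanism.

Iterated projections onto a polyhedron are a case of the Skorokhod problem. Its solution is Lipschitz in the input, uniformly in time, with a constant that depends on the polyhedron~\cite{di,kv}. This is not enough for sampling. When $n$ is proportional to $c$, the perturbation has order $\sqrt c$, so the $\ell_1$ amplification must be $o(\sqrt n)$. Theorem~\ref{thm:state} shows that for perturbations of the capacity it is $\Theta(\log n)$. The induction over groups of extreme components is in the spirit of the analysis of the cup game by Dietz and Sleator~\cite{ds}. The lagged process in Appendix~\ref{app:free} is the play operator of hysteresis theory~\cite{kp}.

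\section{Conclusions and perspectives}
\label{sec:conclusion}

Any offsets that nearly respect the capacity nearly reproduce OGB, both in its state and in its hits. An experiment on a trace sampled by item therefore predicts the full-scale experiment, with a worst-case error of order $1/\sqrt c$ up to logarithmic factors.

We have not optimized the constants, and the bounds on the hits are too loose to size a practical simulation. We do not know the right power of $\log n$ in Theorem~\ref{thm:hits}, nor whether the miss ratio admits an $\bigO(1/\sqrt c)$ bound with no logarithms. Part~(i) of Theorem~\ref{thm:main} holds for every batch size, since the probabilities of OGB do not depend on it. The bounds on the hits are proved only for a cache refreshed at every request. Larger batches and items of different sizes remain open.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

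We use Bernstein's inequality in the following form. If $Y$ is a sum of independent variables in $[0,1]$, then
\begin{equation}
\Pr\bigl(|Y-\E Y|>\sqrt{2\lambda\,\E Y}+\lambda\bigr)\le2e^{-\lambda}.
\label{eq:bernstein}
\end{equation}
Its proof only bounds the moment generating function. It therefore also holds for sampling without replacement~\cite[Theorem~4]{hoeffding} and for negatively associated variables~\cite{dr}. We also use that, for any fixed numbers $y_1,\dots,y_N$,
\begin{equation}
\operatorname{Var}\Bigl(\sum_{i\in S}y_i\Bigr)\le\alpha\sum_{i=1}^Ny_i^2 .
\label{eq:variance}
\end{equation}

The miniature and the restriction of the full state to $S$, in this order, form a caching pair with $\dl_0=\bm 0$. The requests outside $S$ are its idle steps, and $\E R=\alpha T$. By~\eqref{eq:offset}, the offset of the miniature is at most $\eta/c$, and it is zero at idle steps. The other offset is at most $\eta/C=\alpha\eta/c$. Hence $P\le\eta(R+\alpha T)/c$.

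\subsection{Parts (i) and (ii)}

The sum $\sum_{i\in S}f_{t,i}$ has mean $c$. By~\eqref{eq:bernstein} and a union bound over $t$, the pair is $\Delta$-balanced with probability at least $1-\gamma$, where $\Delta=\sqrt{2c\lambda}+\lambda$. Theorem~\ref{thm:state} gives~(i).

Now take $\gamma=T^{-2}$. If $\lambda>c$, the bound on $\E D_S$ holds because $\E D_S\le1$. Otherwise $\Delta=\bigO(\sqrt{c\log T})$. Note that $1/\eta\le T/C=\alpha T/c$. When the pair is $\Delta$-balanced, Theorem~\ref{thm:hits} thus gives
\[
D_S=\bigO\Bigl(\frac{\Delta L^3}{c}\cdot\frac{R+\alpha T}{\alpha T}\Bigr).
\]
In all cases $D_S\le1/\alpha\le T$, so the remaining event contributes at most $1/T\le1/c$ to $\E D_S$. This proves the bound on $\E D_S$.

For the miss ratio, let $M_i=\sum_{t:j_t=i}(1-f_{t-1,i})$ count the misses of item $i$ in the full cache. A request for $i$ raises $f_i$ by at least $\eta(1-f_{t-1,i})-\eta/C$. Any other step lowers it by at most $\eta/C$. Hence $\eta M_i\le1+\eta T/C$, and $M_i\le2T/C$. The variable $\tilde m=\frac1{\alpha T}\sum_{i\in S}M_i$ has mean $m$. Since $\sum_iM_i\le T$, its variance is at most $2/c$ by~\eqref{eq:variance}. Therefore
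\begin{equation}
\E|\hat m-m|\le\E|\hat m-\tilde m|+\sqrt{2/c}.
\label{eq:estimate}
\end{equation}
As $|\hat m-\tilde m|\le D_S$, part~(ii) follows.

\subsection{Part (iii)}
\label{app:free}

On a very long trace the imbalance may occasionally be large. The next lemma needs only its average, and in exchange bounds only the signed difference.

\begin{lemma}
\label{lem:free}
For a caching pair with $\dl_0=\bm 0$, put $\Delta_t=\sum_i\delta_{t,i}$ and
\[
G=\sum_t\pi_t|\Delta_t|,\qquad
W=\sum_t\bigl(\rho_t\,|\{i:f_{t,i}>0\}|+\sigma_t\,|\{i:g_{t,i}>0\}|\bigr).
\]
Then $\bigl|\sum_t\langle\dl_{t-1},\bm u_t\rangle\bigr|\le2d(\eta R+W)+3G/d$ for every $d\in(0,1]$.
\end{lemma}

\begin{proof}
By symmetry it suffices to bound the sum from above. We first approximate $\dl$ by a process of small variation. Let $z_0=0$, let $z_t$ be the point of $[Q_t-d,Q_t+d]$ nearest to $z_{t-1}$, and put $\zeta_t=z_t-z_{t-1}$. Then $|\zeta_t|\le|q_t|\le\pi_t$. Recall that $x_{t,i}=Q_t-\delta_{t,i}$ lies between $x_{t-1,i}$ and $Q_t$. Define
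\[
y_{t,i}=(z_t-x_{t,i}-d)^+-(x_{t,i}-z_t-d)^+ .
\]
Then $\bm y_0=\bm 0$. Each $y_{t,i}$ lies between $0$ and $\delta_{t,i}$, and within $2d$ of $\delta_{t,i}$.

If $y_{t,i}>0$, then $x_{t,i}<Q_t$, so $x_{t-1,i}\le x_{t,i}$ and $y_{t,i}\le(y_{t-1,i})^++\zeta_t$. Symmetrically, if $y_{t,i}<0$, then $-y_{t,i}\le(-y_{t-1,i})^+-\zeta_t$. Let $k_t$ be the number of items with $y_{t,i}\zeta_t>0$. These inequalities have two consequences.

First, the positive and negative parts of the components of $\bm y$ increase by at most $k_t|\zeta_t|$ in total at step $t$. Hence
\[
\Gamma:=\sum_t\|\bm y_t-\bm y_{t-1}\|_1\le2\sum_tk_t|\zeta_t| .
\]
Second, $y_{t,i}^2-y_{t-1,i}^2\le2y_{t,i}\zeta_t$. Summing gives $\sum_t\zeta_t\sum_iy_{t,i}\ge0$.

If $\zeta_t>0$, then $z_t=Q_t-d$. In that case $y_{t,i}\le\delta_{t,i}$ for all $i$, and $y_{t,i}=\delta_{t,i}-2d$ when $y_{t,i}>0$. Together with the symmetric case, this yields $\zeta_t\sum_iy_{t,i}\le|\zeta_t|(|\Delta_t|-2dk_t)$. Summing over $t$, we get $2d\sum_tk_t|\zeta_t|\le G$, and so $\Gamma\le G/d$.

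Next write $\bm u_t=\f_t-\f_{t-1}+\rho_t\bm 1+\bm\xi_t$, where $\bm\xi_t$ is the amount removed by clipping. If $\xi_{t,i}>0$, then $f_{t,i}=1$ and $y_{t,i}\le0$. If $\xi_{t,i}<0$, then $f_{t,i}=0$ and $y_{t,i}\ge0$. Thus $\langle\bm y_t,\bm\xi_t\rangle\le0$. Summation by parts gives
\[
\sum_t\langle\bm y_t,\f_t-\f_{t-1}\rangle=\sum_t\langle\bm y_t-\bm y_{t-1},\f_T-\f_{t-1}\rangle\le\Gamma .
\]
Moreover, $y_{t,i}>\delta_{t,i}$ requires $\delta_{t,i}<0$, and hence $f_{t,i}>0$. So $\sum_t\rho_t\sum_iy_{t,i}\le G+2dW$. Altogether, $\sum_t\langle\bm y_t,\bm u_t\rangle\le\Gamma+G+2dW$. Replacing $\bm y_t$ by $\dl_{t-1}$ adds at most $\eta\Gamma+2d\eta R$. The lemma follows from $\eta\le1$, $d\le1$ and $\Gamma\le G/d$.
\end{proof}

We apply the lemma to our pair, for which $\sum_t\langle\dl_{t-1},\bm u_t\rangle=\eta\alpha T(\hat m-\tilde m)$. By~\eqref{eq:offset}, $\E W\le2\eta\alpha T$. By~\eqref{eq:variance}, $\E|\Delta_t|\le\sqrt c$. A sample conditioned to contain $j_t$ can be obtained from an unconditioned one by exchanging at most one item. Hence $\E[\,|\Delta_t|\mid j_t\in S\,]\le\sqrt c+1$, and
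\[
\E G\le T\,\frac{\alpha\eta}{c}\sqrt c+\alpha T\,\frac\eta c(\sqrt c+1)\le\frac{3\eta\alpha T}{\sqrt c}.
\]
With $d=c^{-1/4}$, Lemma~\ref{lem:free} gives $\E|\hat m-\tilde m|\le6d+9/(d\sqrt c)=15c^{-1/4}$. Part~(iii) now follows from~\eqref{eq:estimate}. \qed

\section{Lower bounds}
\label{app:lower}

\subsection{The logarithm in Theorem~\ref{thm:state}}

Let $0<\Delta\le1/n$ and $\eta=1/n!$. Let $\f$ follow~\eqref{eq:ogb} on $n$ items with capacity $1$, starting from $\f_0=\g_0=(1,0,\dots,0)$. In phase $k=2,\dots,n$, item $k$ is requested $1/((k-1)\eta)$ times. During this phase $\rho_t=\eta/k$, and $\f$ moves from the uniform vector on the first $k-1$ items to the uniform vector on the first $k$.

Take $\sigma_t=\rho_t-q_t$, where $q_t$ is constant in phase $k$ and sums to $(-1)^k\Delta/k$ over the phase. Then $0\le\sigma_t\le2\eta/k$. In both sequences, the items after $k$ stay at zero and the first $k$ items are not clipped. The sum $\sum_i\delta_{t,i}$ therefore moves back and forth between $0$ and $\Delta$, so the pair is $\Delta$-balanced. At the end, for $i\ge2$,
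\[
|\delta_{T,i}|=\Delta\Bigl|\sum_{k=i}^n\frac{(-1)^k}k\Bigr|\ge\Delta\Bigl(\frac1{2i}-\frac1{n+1}\Bigr),
\]
because the infinite alternating tail that starts at $i$ has absolute value in $[1/(2i),1/i]$. Summing over $i$ gives $\|\dl_T\|_1\ge\Delta(\ln n-3)/2$.

\subsection{The rate in Theorem~\ref{thm:main}}

Take integers $c\ge16$ and $C\ge2c$, and let $N=2C$, $n=2c$ and $\eta=\sqrt{C/(2T)}$. Draw the requests independently and uniformly from a fixed set $\cA$ of $C$ items. The static allocation $\cA$ never misses, so the regret bound of~\cite{cn} gives $m\le\sqrt{C/(2T)}$. For $T$ large, $m\le1/(28\sqrt c)$ on every such trace.

Let $Y=|\cA\cap S|-c$. The miniature holds total mass $c$. Given $S$, it therefore incurs at least $Y^+/C$ expected misses per step, and $\E\hat m\ge\E Y^+/c$. The variable $Y$ is a centered hypergeometric variable with $\E Y^2\ge c/4$. Comparison with the binomial distribution~\cite[Theorem~4]{hoeffding} gives $\E Y^4\le3c^2/4$. By H\"older's inequality,
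\[
\E Y^+=\tfrac12\E|Y|\ge\frac{(\E Y^2)^{3/2}}{2(\E Y^4)^{1/2}}\ge\frac{\sqrt c}{14}.
\]
Hence some fixed trace has $\E\hat m-m\ge1/(28\sqrt c)$, where the expectation is over $S$. Since $\E\tilde m=m$, the same lower bound holds for $\E D_S$.

\end{document}
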